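# Efficient Prediction under the Partial Least Squares Model in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Forzani bounded the prediction error of one-component partial least squares (PLS) in high-dimensional regressions. We find the smallest error that any method can achieve under their model, including its constant, and we do the same for several well-separated components. The minimax excess risk is asymptotic to $\tau^2d/n$, where $\tau^2$ is the error variance and $d$ is an explicit effective dimension, whenever $d=o(n)$ and $\tau$ is not exponentially small. The number of predictors and the eigenvalues of the noise in the predictors are unrestricted. The bound is attained by an estimator that needs only the number of components, and that can converge at the root-$n$ rate where PLS is inconsistent.

*Key Words:* Abundant regressions, Dimension reduction, Envelopes, Minimax risk.

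## 1 Introduction

A method that succeeds in applications raises two questions for theory: why it works, and how much of the available information it leaves unused. Cook and Forzani (2018) addressed the first question for partial least squares (PLS). They showed that when many predictors carry information about the response, one-component PLS predictions can converge at the root-$n$ rate even though the number of predictors $p$ exceeds the sample size $n$.

Their theorem requires the signal to be strong relative to the variation in the predictors that is unrelated to the response. One may then ask whether this requirement belongs to the regression problem or to the algorithm. We show that much of it belongs to the algorithm. Under the same model, the difficulty of prediction is measured by an effective dimension $d$, to which each eigenvalue of the predictor covariance matrix contributes at most one. Uniformly consistent prediction is possible if and only if $d/n\to0$. Throughout that range we find the minimax risk with its exact constant. The risk formula extends to several components and to error variances that tend to zero.

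Section 2 describes the model and earlier work. Section 3 gives a new estimator, its risk and a matching lower bound, and shows that PLS itself cannot attain that bound. The longest proof is in the Supplement at the end of the article.

## 2 Dimension reduction by envelopes

### 2.1 The regression model

We observe $n$ independent copies of a normal vector $(Y,X)\in\mathbb R\times\mathbb R^p$ with

$$Y=\mu+\beta^T(X-E(X))+\epsilon,\qquad \mathrm{var}(X)=\Sigma>0,\quad \mathrm{var}(\epsilon)=\tau^2>0,\tag{1}$$

and $\epsilon$ independent of $X$. Population PLS stops after $u$ steps when the envelope of $\beta$, the smallest reducing subspace of $\Sigma$ that contains it, has dimension $u$ (Helland, 1990; Cook, Helland and Su, 2013). There is then an orthonormal basis $\ell_1,\dots,\ell_p$ with

$$\Sigma=\sum_{j=1}^p\lambda_j\ell_j\ell_j^T,\qquad \beta=\sum_{k=1}^us_k\lambda_k^{-1/2}\ell_k,\qquad \lambda_1>\dots>\lambda_u,\quad s_k>0.\tag{2}$$

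Thus $\beta^T\Sigma\beta=\|s\|^2$. The numbers $\lambda_{u+1},\dots,\lambda_p$ are the eigenvalues of the covariance matrix $\Omega_0$ of the noise in $X$. They may lie below, among or above the first $u$.

For an estimator $\hat\beta$ and a new independent observation $(Y_N,X_N)$, put

$$D_N=(\hat\beta-\beta)^T(X_N-E(X)),\qquad \mathcal R(\hat\beta)=E(D_N^2).$$

If $\hat\beta$ is computed from centered data, the prediction $\bar Y+\hat\beta^T(X_N-\bar X)$ has mean squared error $(1+n^{-1})\{\tau^2+\mathcal R(\hat\beta)\}$.

### 2.2 Review of earlier results

Let $u=1$ and $s_1\asymp\tau\asymp1$, and put $\Delta_r=\mathrm{tr}(\Omega_0^r)/(n\lambda_1^r)$. The covariance $\sigma=\mathrm{cov}(X,Y)$ satisfies $\sigma^T\sigma\asymp\lambda_1$. Theorem 1 of Cook and Forzani (2018) therefore says that, for PLS,

$$D_N=O_p\{n^{-1/2}+\Delta_2^{1/2}+\Delta_1+(\Delta_3/n)^{1/2}\},\tag{3}$$

provided these terms tend to zero. Cook and Forzani (2019) obtained rates for several components, and Basa et al. (2024) studied limiting distributions for one. Castelli, Gannaz and Marteau (2023, 2024) proved finite-sample upper bounds for fixed designs.

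Other work changes the estimator. For fixed $p$, Cook, Helland and Su (2013) found the asymptotic covariance matrix of the envelope maximum likelihood estimator. Our constant agrees with theirs in that case. Dicker and Foster (2013) corrected principal component regression by subtracting a trailing sample eigenvalue. Zhao (2026) developed this correction for general noise spectra. He obtained upper bounds up to constants when the signal eigenvalues are comparable to one another and well above all the rest. When $p/n$ has a finite positive limit, Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026) showed how to approach the best limiting risk among spectral shrinkage estimators. The former also found that the best filter is rational for spiked covariance matrices.

Our results concern risks that tend to zero, and they identify those risks with vanishing relative error. They need no relation between $p$ and $n$ and no gap between signal and noise eigenvalues, and the comparison is with every prediction rule.

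Several of our tools are borrowed. Besides the eigenvalue correction, we use generalized cross-validation (Craven and Wahba, 1979), sample splitting with averaging (Schick, 1986), and the division of the Gram matrix into contributions from large and small eigenvalues (Bartlett et al., 2020; Tsigler and Bartlett, 2023). The use of information inequalities along rotations follows Wahl (2020, 2021), who applied them to principal subspaces.

## 3 Efficient prediction

### 3.1 Technical objective

Let $\rho(x,y)=|x-y|/(x+y)$, with $\rho(0,0)=0$. This is a metric on $[0,\infty)$, equal to $\tanh(|\log(x/y)|/2)$ for positive arguments. We assume throughout that, for some $a\in(0,1)$,

$$a\le s_k\le1/a,\qquad \tau\le1/a,\qquad \rho(\lambda_k,\lambda_l)\ge a\qquad(k,l\le u,\ k\ne l).\tag{4}$$

For $u=1$ the last condition is empty, and (4) is weaker than the standing assumptions behind (3). The letters $c$ and $C$ denote positive constants that depend only on $(u,a)$ and may change between occurrences. The same applies to the constants in $O(\cdot)$ and $\asymp$ in the proofs.

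Define the rational functions

$$h_k(x)=\frac{s_k^2x^2}{(x-\lambda_k)^2},\qquad h=\sum_{k\le u}h_k,\qquad \psi_k=\frac{h_k}{\tau^2+h},\qquad \psi=\sum_{k\le u}\psi_k.\tag{5}$$

Put $\phi_k(x)=\psi_k(x)/x$ and $\phi(x)=\psi(x)/x$. Removable singularities are filled by continuity, so that $\phi_k(0)=0$ and $\psi_k(\lambda_l)=1\{k=l\}$ for $l\le u$. The effective dimension and the quantity governing our remainders are

$$d=\sum_{j=1}^p\psi(\lambda_j),\qquad \delta=\frac{d+\log(n+1/\tau)}{n}.$$

For one component,

$$d=1+\sum_{j>1}\frac{s_1^2\lambda_j^2}{s_1^2\lambda_j^2+\tau^2(\lambda_j-\lambda_1)^2}.$$

We have $h(x)\ge a^2\min(1,x^2/\lambda_u^2)$ for $x\ge0$, and $h(x)\le Cx^2/\lambda_u^2$ for $0\le x\le\lambda_u/2$. Consequently

$$\psi(x)\asymp\min\{1,x^2/(\tau\lambda_u)^2\},\qquad x\ge0.\tag{6}$$

Our objective is to show that the best attainable risk is $\{1+O(\delta^{1/4})\}\tau^2d/n$.

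### 3.2 The estimator

Let $n\ge2u+5$. Multiply the data matrix by a fixed $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the vector of ones. This gives $n-1$ independent observations from (1) with zero means. From them form two disjoint folds of size $m=\lfloor(n-1)/2\rfloor$.

Let $\mathbb X\in\mathbb R^{m\times p}$ and $y\in\mathbb R^m$ be the first fold. Put $v=y/\sqrt m$ and $K=\mathbb X\mathbb X^T/m$, and let $\hat\kappa$ be the smallest eigenvalue of $K$. Let $\hat L=K-\hat\kappa I$ have eigenvalues $x_1\ge\dots\ge x_m=0$ and orthonormal eigenvectors $q_i$, chosen as functions of $K$. Ties below are broken by any fixed rule.

1. Put $\mathrm{RSS}(M)=\sum_{i>M}(q_i^Tv)^2$. Let $\hat M$ minimize $\mathrm{RSS}(M)/(1-M/m)^2$ over integers $0\le M\le m/2$, and set $\hat\tau^2=\mathrm{RSS}(\hat M)$.
2. Choose $\hat\lambda_1>\dots>\hat\lambda_u$ from the positive $x_i$ to minimize $\sum_{i\le\hat M}(q_i^Tv)^2\min_k\rho^2(x_i,\hat\lambda_k)$. Almost surely there are at least $u$ distinct candidates. Let $\hat s_k^2$ be the sum of $(q_i^Tv)^2$ over those $i\le\hat M$ for which the center closest to $x_i$ in the metric $\rho$ is $\hat\lambda_k$.
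3. Substitute these estimates in (5), and put $w_k=\mathbb X^T\hat\phi_k(\hat L)y/m$ for $k\le u$.
4. Let $\tilde\beta_1$ be the least squares estimator from the second fold, restricted to $\mathrm{span}(w_1,\dots,w_u)$.

Exchange the folds to get $\tilde\beta_2$, and set $\tilde\beta=(\tilde\beta_1+\tilde\beta_2)/2$. As in PLS, each fit is a regression on $u$ estimated linear combinations of the predictors.

### 3.3 Risk of the estimator

For $b\in\mathbb R^p$ let $\theta(b)$ have coordinates $\lambda_j^{1/2}\ell_j^Tb$. Then $\theta(\beta)=(s,0)$ and $\mathcal R(\hat\beta)=E\|\theta(\hat\beta-\beta)\|^2$. The vectors

$$z_j=\frac{\mathbb X\ell_j}{\sqrt{m\lambda_j}},\qquad e=\frac{y-\mathbb X\beta}{\tau\sqrt m}$$

are independent $N(0,I_m/m)$, and

$$K=\sum_j\lambda_jz_jz_j^T,\qquad v=\sum_{k\le u}s_kz_k+\tau e.$$

Write $\eta=\delta^{1/4}$, and $\|W\|_{L^q}=(E\|W\|_F^q)^{1/q}$ for a random vector or matrix $W$.

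Let $\psi[x,y]$ be the divided difference of $\psi$, with $\psi[x,x]$ its derivative. The leading error in the noise coordinates will be $\xi=(\xi_j)_{j>u}$, where

$$\xi_j=z_j^T\Big\{\tau\psi(\lambda_j)e+\sum_{k\le u}s_k\lambda_j\psi[\lambda_j,\lambda_k]z_k\Big\}.\tag{7}$$

The squared coefficients inside the braces sum to $\tau^2\psi^2+(1-\psi)^2h=\tau^2\psi$, evaluated at $\lambda_j$. Hence, using Minkowski's inequality for the last bound,

$$E\xi=0,\qquad E\|\xi\|^2=\tau^2(d-u)/m,\qquad \|\xi\|_{L^4}\le C\tau\sqrt{d/n}.\tag{8}$$

**Proposition 1** *If $\delta\le c$, there is an event $\mathcal E$, determined by the first fold, with $P(\mathcal E^c)\le C\tau^2/n^2$ and the following property. On $\mathcal E$ the vectors $\theta(w_1),\dots,\theta(w_u)$ span $\{(t,At):t\in\mathbb R^u\}$ for a $(p-u)\times u$ matrix $A$, and*

$$\|A1_{\mathcal E}\|_{L^4}\le C\sqrt{d/n},\qquad \|(As-\xi)1_{\mathcal E}\|_{L^4}\le C\eta\tau\sqrt{d/n}.$$

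PROOF. See the Supplement. □

Assume $\delta\le c$, and mark quantities from the second fold by primes. Put $J=(z_1',\dots,z_u')$, $J_0=(z_j')_{j>u}$ and $B=J+J_0A$. On $\mathcal E$ we have $\theta(\tilde\beta_1)=(\hat t,A\hat t)$, where

$$\hat t-s=B^+(\tau e'-J_0As),\qquad B^+=(B^TB)^{-1}B^T.$$

If the envelope were known, the least squares error on the second fold would be $o'=\tau J^+e'$. The difference between $\theta(\tilde\beta_1-\beta)$ and $(o',\xi)$ is $(\mathrm{I}-\mathrm{II},\mathrm{III})$, where

$$\mathrm I=\tau(B^+-J^+)e',\qquad \mathrm{II}=B^+J_0As,\qquad \mathrm{III}=As-\xi+A(\hat t-s).$$

Let $E'$ denote expectation given the first fold. Conditionally, $B$ is distributed as $J(I+A^TA)^{1/2}$, and each diagonal entry of $(J^TJ)^{-1}$ is distributed as $m/\chi^2_{m-u+1}$. Since $\delta\le c$ forces $m$ to be large, the conditional $L^8$ norms of $J^+$ and $B^+$ are at most $C$. By normality, those of $J_0A$, $J_0As$ and $\sqrt mJ^TJ_0As$ are at most $C\|A\|_F$, $C\|As\|$ and $C\|As\|$, respectively. Also $\|As1_{\mathcal E}\|_{L^4}\le C\tau\sqrt{d/n}$, by (8) and Proposition 1.

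**Lemma 1** $E\|\mathrm I\|^21_{\mathcal E}\le C\tau^2d/n^2$.

PROOF. For matrices of full column rank,

$$B^+-J^+=-B^+(B-J)J^++(B^TB)^{-1}(B-J)^T(I_m-JJ^+).$$

Since $e'$ is independent of $(J,J_0)$, Hölder's inequality gives

$$E'\|\mathrm I\|^2=\tau^2m^{-1}E'\|B^+-J^+\|_F^2\le C\tau^2\|A\|_F^2/m.$$

Apply Proposition 1. □

**Lemma 2** $E\|\mathrm{II}\|^21_{\mathcal E}\le C\tau^2(d/n)^2$.

PROOF. Write $\mathrm{II}=(B^TB)^{-1}\{J^TJ_0As+(J_0A)^TJ_0As\}$. Then $E'\|\mathrm{II}\|^2\le C\|As\|^2(m^{-1}+\|A\|_F^2)$. Apply the Cauchy–Schwarz inequality. □

**Lemma 3** $E\|\mathrm{III}\|^21_{\mathcal E}\le C\eta^2\tau^2d/n$.

PROOF. We have $E'\|\hat t-s\|^2\le C(\tau^2/m+\|As\|^2)$, so $E\|A(\hat t-s)\|^21_{\mathcal E}\le C\tau^2(d/n)^2$. Now use Proposition 1 and $d/n\le\eta^4$. □

It remains to handle $\mathcal E^c$. Whatever the first fold is, step 4 fits a normal linear model with $q\le u$ predictors and error variance $\tau^2+b^2$. Here $b\le\|s\|$ is the distance from $\theta(\beta)$ to the span of the $\theta(w_k)$. Thus, for every value of $\delta$,

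$$E'\|\theta(\tilde\beta_1-\beta)\|^2=b^2+\frac{(\tau^2+b^2)q}{m-q-1}\le C.\tag{9}$$

By (8), (9) and $\|o'\|_{L^4}\le C\tau/\sqrt n$, the event $\mathcal E^c$ contributes at most

$$CP(\mathcal E^c)+C(\tau^2d/n)P(\mathcal E^c)^{1/2}\le C\tau^2d/n^2$$

to $E\|\theta(\tilde\beta_1-\beta)-(o',\xi)\|^2$. Combining this with Lemmas 1–3 and averaging over the folds gives

$$\Big\|\theta(\tilde\beta-\beta)-\tfrac12(o+o',\ \xi+\xi')\Big\|_{L^2}\le C\eta\tau\sqrt{d/n}.\tag{10}$$

The pairs $(o,\xi)$ and $(o',\xi')$ are independent and centered. The leading term in (10) therefore has second moment

$$\frac{\tau^2u}{2(m-u-1)}+\frac{\tau^2(d-u)}{2m}=\{1+O(n^{-1})\}\frac{\tau^2d}{n}.$$

We have proved our first main result.

**Theorem 1** *Under (1), (2) and (4), $\mathcal R(\tilde\beta)\le C$ for all $n\ge2u+5$, all $p$ and all $\Omega_0$. If $\delta\le c$, then*

$$\Big|\mathcal R(\tilde\beta)-\frac{\tau^2d}{n}\Big|\le C\delta^{1/4}\,\frac{\tau^2d}{n}.$$

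### 3.4 A lower bound for all prediction rules

Fix a model satisfying (4), and put $r=an^{-1/3}/2$. Let $\mathcal P$ consist of the models with zero means, error variance $\tau^2$, covariance matrix $O\Sigma O^T$ and coefficient vector $O\sum_k\bar s_k\lambda_k^{-1/2}\ell_k$. Here $O$ is any orthogonal matrix and $|\bar s_k-s_k|\le r$. In this class the eigenvalues and $\tau$ are known, and $s$ is nearly known.

Every member of $\mathcal P$ satisfies (4) with $a/2$ in place of $a$. Its function $\bar\psi$ satisfies

$$(1-n^{-1/3}/2)^2\psi\le\bar\psi\le(1+n^{-1/3}/2)^2\psi\quad\text{on }[0,\infty).\tag{11}$$

Define

$$\mathcal R^*=\inf_f\sup_{\mathcal P}E\{f(X_N;\text{data})-E(Y_N\mid X_N)\}^2,$$

where $f$ ranges over all measurable rules, whether or not they are linear in $X_N$.

Take a rule with finite maximum risk. Average it, with respect to Haar measure, over simultaneous orthogonal transformations of $X_N$ and the $n$ observed predictor vectors. By Jensen's inequality this does not increase its maximum risk. We may therefore assume that $f$ is invariant under these transformations.

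Work at $O=I$ and a given $\bar s$, and put $\mathsf x_j=\lambda_j^{-1/2}\ell_j^TX_N$. Define

$$T_j=E(f\mathsf x_j\mid\text{data}),\qquad \bar T=(ET_1,\dots,ET_u)^T,$$

and, for $k\le u<j$, put $\nu_{kj}=E\{f\mathsf x_k(\mathsf x_j^2-1)\}/\sqrt2$. The functions $\mathsf x_j$ and $\mathsf x_k(\mathsf x_j^2-1)/\sqrt2$ are orthonormal. By Bessel's and Jensen's inequalities, the risk at $\bar s$ is at least $F_1+F_2$, where

$$F_1=\tfrac12\|\bar T-\bar s\|^2+\sum_{k\le u}\mathrm{var}(T_k),\qquad F_2=\tfrac12\|\bar T-\bar s\|^2+\sum_{j>u}\Big(ET_j^2+\sum_{k\le u}\nu_{kj}^2\Big).$$

In the next two proofs we may differentiate under expectations, because the families are normal and $f$ is square integrable.

**Lemma 4** *There is a probability density $\varpi$ on the cube of values of $\bar s$ such that $\int F_1\varpi\ge u\tau^2/(n+Cn^{2/3})$.*

PROOF. We use the van Trees argument (Gill and Levit, 1995). The density $\varpi=\prod_kr^{-1}\cos^2\{\pi(\bar s_k-s_k)/(2r)\}$ vanishes on the boundary and has Fisher information $\pi^2/r^2$ in each coordinate. The Cramér–Rao inequality gives $(\partial_k\bar T_k)^2\le n\,\mathrm{var}(T_k)/\tau^2$. Integration by parts and the Cauchy–Schwarz inequality then give

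$$1=\Big\{\int(\partial_k\bar T_k)\varpi+\int(\bar T_k-\bar s_k)\partial_k\varpi\Big\}^2\le\Big(\frac n{\tau^2}+\frac{2\pi^2}{r^2}\Big)\int\{\mathrm{var}(T_k)+\tfrac12(\bar T_k-\bar s_k)^2\}\varpi.$$

Sum over $k$. □

**Lemma 5** *For every $\bar s$ in the cube, $F_2\ge\tau^2(d-u)/\{n+C(d+n^{2/3})\}$.*

PROOF. Fix $j>u$ and $b\in\mathbb R^u$. Consider the path $O=\exp(tW)$, where

$$W=\sum_kb_k(\lambda_k/\lambda_j)^{1/2}(\ell_j\ell_k^T-\ell_k\ell_j^T).$$

Put $g_k=\lambda_k/\lambda_j-1$. At $t=0$ the score of $X_N$ is $\mathsf x_j\sum_kb_kg_k\mathsf x_k$. A training observation has the same score in its own coordinates, plus $\mathsf x_j(b^T\bar s)\epsilon/\tau^2$. The score $S_n$ of the training sample therefore has variance $nb^T\mathcal I_jb$, where

$$\mathcal I_j=\mathrm{diag}(g_1^2,\dots,g_u^2)+\bar s\bar s^T/\tau^2.$$

Invariance gives $E_t(fX_N)=\exp(tW)E_0(fX_N)$. Multiply by $\lambda_j^{-1/2}\ell_j^T$ and differentiate at zero:

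$$\sum_kb_k(1+g_k)\bar T_k=E(T_jS_n)+\sum_kb_kg_k(\bar T_k+\sqrt2\nu_{kj}).$$

After cancellation, the Cauchy–Schwarz inequality gives

$$(b^T\bar T)^2\le(n+2)\,b^T\mathcal I_jb\,\Big(ET_j^2+\sum_k\nu_{kj}^2\Big).\tag{12}$$

Since $|g_k|\ge\rho(\lambda_k,\lambda_j)$, at most one $|g_k|$ is below $a/2$. The diagonal part of $b^T\mathcal I_jb$ thus controls all but at most one coordinate of $b$, and $(b^T\bar s)^2/\tau^2$ then controls the last. Hence $\mathcal I_j\ge cI$. If $\lambda_j\le\lambda_u/2$, then every $g_k\ge\lambda_u/(2\lambda_j)$. Together with (6), these facts give

$$\|\mathcal I_j^{-1}\|\le C\min(1,\lambda_j^2/\lambda_u^2)\le C\psi(\lambda_j).$$

The Sherman–Morrison formula, with continuity if some $g_k=0$, gives $\bar s^T\mathcal I_j^{-1}\bar s=\tau^2\bar\psi(\lambda_j)$.

Let $V=\sum_{j>u}\mathcal I_j^{-1}/(n+2)$. Taking $b=\mathcal I_j^{-1}\bar T$ in (12) and summing over $j$ shows that $F_2\ge\frac12\|\bar T-\bar s\|^2+\bar T^TV\bar T$. We also have $\|V^{1/2}\bar s\|\le\|V^{1/2}\bar T\|+\|V\|^{1/2}\|\bar T-\bar s\|$. Therefore

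$$F_2\ge\frac{\bar s^TV\bar s}{1+2\|V\|}\ge\frac{\tau^2\sum_{j>u}\bar\psi(\lambda_j)}{n+2+Cd}.$$

Apply (11). □

The maximum risk is at least $\int(F_1+F_2)\varpi$, so Lemmas 4 and 5 give our second main result.

**Theorem 2** *Under (1), (2) and (4), for all $n$, $p$ and $\Omega_0$,*

$$\mathcal R^*\ge\frac{\tau^2d}{n+C(d+n^{2/3})}.$$

### 3.5 Consequences and comparison with PLS

In the corollaries, $u$ and $a$ are fixed and $D_N$ refers to $\tilde\beta$.

**Corollary 1** *Suppose that $\delta\to0$.*

I. *Both $\mathcal R^*$ and $\sup_{\mathcal P}\mathcal R(\tilde\beta)$ equal $\{1+O(\delta^{1/4})\}\tau^2d/n$.*

II. *If also $d\to\infty$, then $\{n/(\tau^2d)\}^{1/2}D_N\to N(0,1)$ in distribution.*

PROOF. Part I follows from Theorems 1 and 2, (11) and $\delta\ge1/n$.

For part II, condition on $e,z_1,\dots,z_u$ in both folds. Their Gram matrices tend to the identity in probability. By (7), the variables $(\xi_j+\xi_j')/2$ are then independent centered normals with variances $\{1+o_p(1)\}\tau^2\psi(\lambda_j)/n$, uniformly in $j$. Since $\sum_j\psi^2(\lambda_j)\le d=o(d^2)$, Chebyshev's inequality and (10) show that $n\|\theta(\tilde\beta-\beta)\|^2/(\tau^2d)\to1$ in probability. Given the data, $D_N$ is centered normal with variance $\|\theta(\tilde\beta-\beta)\|^2$. □

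Allowing $\tau\to0$ covers abundant regressions in which the predictors eventually determine the response. For example, let $X=bY+e_0$, with $Y\sim N(0,1)$ and $e_0\sim N(0,I_p)$ independent. Then $\lambda_1=1+\|b\|^2$, $\tau^2=1/\lambda_1$ and $d=1+(p-1)/\lambda_1$. If $\|b\|^2\asymp p$ and $\log p=o(n)$, the optimal order of $D_N$ is $(np)^{-1/2}$.

We now return to error variances bounded away from zero, as in (3).

**Corollary 2** *If $\tau\ge a$ and $n\ge2u+5$, then*

$$\mathcal R^*\asymp\sup_{\mathcal P}\mathcal R(\tilde\beta)\asymp\min(1,d/n).$$

*Thus $\mathcal R^*\to0$ if and only if $d/n\to0$, and Corollary 1 then applies. For $u=1$,*

$$D_N=O_p\Big[n^{-1/2}+\Big\{\frac1n\sum_{j>1}\min(1,\lambda_j^2/\lambda_1^2)\Big\}^{1/2}\Big].\tag{13}$$

PROOF. Use Theorems 1 and 2 and (6). If $\delta>c$, then either $d/n\ge c/2$ or $n$ is bounded, and in both cases the bound $\mathcal R(\tilde\beta)\le C$ suffices. □

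Compared with (3), the terms $\Delta_1$ and $\Delta_3$ have disappeared, as have the side conditions. The contribution of each noise eigenvalue to $\Delta_2$ is capped at $1/n$.

**Corollary 3** *Let $u=1$, $\tau\ge a$, $p\asymp n^\alpha$ and $\sigma^T\sigma\asymp p^\gamma$, where $\alpha>0$ and $0\le\gamma\le1$. Suppose that the eigenvalues of $\Omega_0$ are of order one, apart from a bounded number that are arbitrary.*

I. *If $\gamma\ge1/2$, then $D_N=O_p(n^{-1/2})$ for every $\alpha$.*

II. *If $\gamma<1/2$ and $\alpha(1-2\gamma)<1$, then $D_N=O_p\{n^{-1/2+\alpha(1/2-\gamma)}\}$.*

*Both rates are minimax. In all remaining cases $\mathcal R^*$ is bounded away from zero.*

PROOF. By (6), $d\asymp1+p^{1-2\gamma}$. Apply Corollary 2. □

With $\alpha\ge1$ and no exceptional eigenvalues, (3) gives the root-$n$ rate only when $\alpha(1-\gamma)\le1/2$. With one exceptional eigenvalue of order $p$, it needs $\gamma=1$. The next proposition shows that a better analysis of PLS could not yield (13).

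**Proposition 2** *Let $u=1$ and let $\hat\beta_{\rm pls}$ be the one-component PLS estimator. Then $\mathcal R(\hat\beta_{\rm pls})\ge c\min(1,\Delta_2)$. If $\Delta_1\to\infty$, then $\liminf\mathcal R(\hat\beta_{\rm pls})/s_1^2\ge1$.*

PROOF. Define $z_j,e,v,K$ from all $n-1$ centered observations. Then

$$\theta_j(\hat\beta_{\rm pls})=\frac{v^TKv}{v^TK^2v}\,\lambda_jz_j^Tv.$$

For $i=1,2$ put $Q_i=\sum_{j>1}(\lambda_j/\lambda_1)^i(z_j^Tv)^2/\|v\|^2$. Each $Q_i$ is independent of $(z_1,e)$, and is a positive combination of independent $\chi_1^2$ variables with $EQ_i\ge\Delta_i$. Hence $E\exp(-Q_i)\le(1+2\Delta_i)^{-1/2}$.

The squared distance from $\theta(\beta)$ to the line spanned by $\theta(\hat\beta_{\rm pls})$ is at least

$$\frac{s_1^2Q_2}{Q_2+\|z_1\|^2}\ge\frac{s_1^2\{1-\exp(-Q_2)\}}{2\max(1,\|z_1\|^2)}.$$

Taking expectations proves the first claim. For the second, $(v^TKv)^2\le\|v\|^2v^TK^2v$ gives $|\theta_1(\hat\beta_{\rm pls})|\le\|z_1\|\|v\|/Q_1$, which tends to zero in probability. □

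For instance, take $p=n^3$, $\sigma^T\sigma\asymp\sqrt p$ and $\Omega_0=I$. Then $\Delta_1\asymp\sqrt n$, so PLS is asymptotically no better than ignoring the predictors, whereas $\tilde\beta$ converges at the root-$n$ rate.

## 4 Conclusions

Under the one-component model of Cook and Forzani, we have found the order of the minimax prediction risk for every noise spectrum, and its exact constant whenever that risk tends to zero. Abundance helps, but less of it is needed than PLS suggests. With bounded noise eigenvalues, a signal $\sigma^T\sigma$ of order $\sqrt p$ gives root-$n$ prediction however large $p$ is.

Our analysis assumes normality and a known, fixed number of components. For $u>1$ it also needs the signal eigenvalues to be separated and every component to matter. We have not determined the constant when $d$ is comparable to $n$, and we do not claim that the exponent $1/4$ in the remainder is best possible.

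## Supplement: Proof of Proposition 1

Rescaling $X$ changes neither the fitted values nor $d$, so we assume that $\tau\lambda_u=1$. Then $\lambda_k\ge1/\tau\ge a$ for $k\le u$, and (6) gives

$$\sum_j\min(1,\lambda_j^2)\le Cd\le Cm\eta^4.\tag{S1}$$

Throughout, $\eta$ is sufficiently small in terms of $(u,a)$. We first control the preliminary estimates. We then write each $w_k$ as a contour integral of ridge estimators with complex penalties, and linearize those.

### S.1 The event $\mathcal E$

We use two published inequalities, each valid with probability at least $1-2\exp(-t)$.

* The singular values of an $m\times q$ matrix with independent $N(0,1/m)$ entries, $q\le m$, differ from 1 by at most $(\sqrt q+\sqrt{2t})/\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13).
* For independent standard normal $g_j$ and $b_j\ge0$, $|\sum_jb_j(g_j^2-1)|\le2\|b\|\sqrt t+2t\max_jb_j$ (Laurent and Massart, 2000, Lemma 1).

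Let $H=\{j:\lambda_j>\eta\}$. This set contains $1,\dots,u$, and $|H|\le Cm\eta^2$ by (S1). Put

$$\kappa=\frac1m\sum_{j\notin H}\lambda_j,\qquad \Xi=\sum_{j\notin H}\lambda_jz_jz_j^T-\kappa I,\qquad L=K-\kappa I=\sum_{j\in H}\lambda_jz_jz_j^T+\Xi.$$

Let $Z$ have columns $e$ and $z_j$, $j\in H$. Let $Z_0$ have columns $z_j$ with $j\in H$ and $j>u$. Let $P_M$ project onto $\mathrm{span}(q_1,\dots,q_M)$, and put $v_0=\sum_ks_kz_k$ and $b(M)=\|(I-P_M)v_0\|$.

For a large constant $C_0$, define $\mathcal E$ by the conditions

$$\|\Xi\|\le C_0\eta,\qquad \|Z^TZ-I\|\le C_0\eta,\tag{S2}$$

and, for all $0\le M\le m$,

$$\big|\|P_Me\|^2-M/m\big|\le C_0\eta^2,\qquad |e^T(I-P_M)v_0|\le C_0\eta^2b(M).\tag{S3}$$

To bound $\Xi$, apply the second inequality with $t=4m$ to $x^T\Xi x$, for $x$ in a $1/4$-net of the unit sphere with at most $9^m$ points. The norm is at most twice the maximum over the net. By (S1), the first condition in (S2) thus fails with probability at most $2\exp(-m)$.

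For the other conditions take $t=5\log(n+1/\tau)\le Cm\eta^4$. The first inequality controls $Z$. Since $e$ is independent of $\mathbb X$, the second inequality and the normal tail bound give (S3). A union bound yields

$$P(\mathcal E^c)\le Cn(n+1/\tau)^{-5}\le C\tau^2/n^2.$$

We also need the larger event $\mathcal E_0=\{\|\Xi\|\le C_0\eta,\ \|Z_0^TZ_0-I\|\le C_0\eta\}$, which depends only on $(z_j)_{j>u}$.

On $\mathcal E$, Weyl's inequality puts all but the largest $|H|$ eigenvalues of $L$ in $[-C_0\eta,C_0\eta]$. With $\vartheta=\hat\kappa-\kappa$, we get

$$\hat L=L-\vartheta I,\qquad |\vartheta|\le C\eta,\qquad x_i\le C\eta\quad(i>|H|).\tag{S4}$$

For $k\le u$, let $\tilde z_k$ be the column of $Z(Z^TZ)^{-1}$ corresponding to $z_k$. It has inner product one with $z_k$ and is orthogonal to the other columns of $Z$. Therefore, on $\mathcal E$,

$$\tilde z_k^Tv=s_k,\qquad \|\tilde z_k-z_k\|+\|L\tilde z_k-\lambda_kz_k\|+\|\hat L\tilde z_k-\lambda_kz_k\|\le C\eta.\tag{S5}$$

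Finally, let $\Lambda$ be a symmetric matrix and $G=(\Lambda-\zeta I)^{-1}$. For any number $\lambda$ and vectors $z,\tilde z$,

$$(\lambda-\zeta)Gz-z=(I+\zeta G)(\tilde z-z)-G(\Lambda\tilde z-\lambda z).$$

If $|\zeta|\ge c$ and $\|G\|\le C/|\zeta|$, this implies

$$\|(\lambda-\zeta)Gz-z\|\le C(\|\tilde z-z\|+\|\Lambda\tilde z-\lambda z\|).\tag{S6}$$

### S.2 The preliminary estimates

**Lemma S1** *On $\mathcal E$, the ratios $\hat\tau/\tau$, $\hat s_k/s_k$ and $\hat\lambda_k/\lambda_k$ are all $1+O(\eta)$.*

PROOF. By (S4) and (S5), $\lambda_k\|(I-P_{|H|})z_k\|\le C\eta$, so $b(|H|)\le C\eta\tau$. By (S3), uniformly for $M\le m/2$,

$$\mathrm{RSS}(M)=\{1+O(\eta^2)\}\{b^2(M)+\tau^2(1-M/m)\}.$$

The criterion in step 1 is thus at most $\tau^2(1+C\eta^2)$ at $M=|H|$. At every $M\le m/2$ it is at least $(1-C\eta^2)\{b^2(M)+\tau^2(1+M/m)\}$. It follows that $b(\hat M)\le C\eta\tau$ and $\hat M\le Cm\eta^2$. This proves the claim for $\hat\tau$. It also shows that $\hat v=P_{\hat M}v$ satisfies $\|\hat v-v_0\|\le C\eta$.

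Apply (S6) with $\Lambda=\hat L$, $\lambda=\lambda_k$ and $\zeta=-\lambda_k$. Using (S5), we obtain

$$\sum_i\rho^2(x_i,\lambda_k)(q_i^Tz_k)^2\le C\eta^2.\tag{S7}$$

The sets $\mathcal J_k=\{i:\rho(x_i,\lambda_k)<a/4\}$ are disjoint. By (S7), the part of $z_k$ along the $q_i$ with $i\notin\mathcal J_k$ has norm $O(\eta)$. Hence

$$\sum_{i\in\mathcal J_k}(q_i^T\hat v)^2=s_k^2+O(\eta),\qquad \sum_{i\notin\cup_k\mathcal J_k}(q_i^T\hat v)^2=O(\eta^2).\tag{S8}$$

For a set $\mathcal C$ of centers, let $Q(\mathcal C)=\{\sum_i(q_i^T\hat v)^2\rho^2(x_i,\mathcal C)\}^{1/2}$. This is the square root of the criterion in step 2. By (S7), the true centers $\mathcal C_0=\{\lambda_1,\dots,\lambda_u\}$ have $Q(\mathcal C_0)\le C\eta$, and each is within $\rho$-distance $C\eta$ of a positive $x_i$. The selected centers $\hat{\mathcal C}$ therefore satisfy $Q(\hat{\mathcal C})\le C\eta$.

For $i\in\mathcal J_k$ we have $\rho(\lambda_k,\hat{\mathcal C})\le\rho(x_i,\mathcal C_0)+\rho(x_i,\hat{\mathcal C})$. Multiply by $|q_i^T\hat v|$, take the Euclidean norm over $\mathcal J_k$ and use (S8). This gives $\rho(\lambda_k,\hat{\mathcal C})\le C\eta$. Separation forces the two sets of centers to match in order, so $\hat\lambda_k/\lambda_k=1+O(\eta)$. Every $x_i$ with $i\in\mathcal J_k$ is then closest to $\hat\lambda_k$, and (S8) proves the claim for $\hat s_k$. □

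### S.3 The poles of the filter

Put $\lambda_0=\tau\lambda_u$. For $0<\varepsilon<1$ let

$$U_\varepsilon=\{\zeta\in\mathbb C:\ |\mathrm{Im}\,\zeta|\ge\varepsilon|\zeta|,\ \text{and }\varepsilon\lambda_k\le|\zeta|\le\lambda_k/\varepsilon\text{ for some }0\le k\le u\}.$$

**Lemma S2** *There is an $\varepsilon>0$, depending only on $(u,a)$, such that for $\zeta\notin U_\varepsilon\cup\{\lambda_1,\dots,\lambda_u\}$,*

$$|\tau^2+h(\zeta)|\ge c\Big\{\tau^2+\sum_k|h_k(\zeta)|\Big\}.$$

PROOF. The case $\zeta=0$ is trivial. Suppose next that $|\mathrm{Im}\,\zeta|<\varepsilon|\zeta|$. Put $y_k=1-\lambda_k/\zeta$, so that $h_k=s_k^2/y_k^2$ and $|\mathrm{Im}\,y_k|\le\varepsilon(1+|y_k|)$.

* If $|y_k|\le\sqrt\varepsilon$ for some $k$, then $|h_k|\ge a^2/\varepsilon$. Separation gives $|y_l|\ge a(1-\sqrt\varepsilon)-\sqrt\varepsilon$ for $l\ne k$. For small $\varepsilon$, $h_k$ therefore dominates all the other terms.
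* Otherwise $|\mathrm{Im}\,y_k|\le2\sqrt\varepsilon|y_k|$ for every $k$. Then $\mathrm{Re}\,h_k\ge(1-8\varepsilon)|h_k|$, which suffices.

In the remaining case, $|\zeta|/\lambda_k\notin[\varepsilon,1/\varepsilon]$ for all $0\le k\le u$.

* If $|\zeta|>\lambda_u/\varepsilon$, each $h_k$ is within $C\varepsilon$ of $0$ or $s_k^2$, and $h_u$ is within $C\varepsilon$ of $s_u^2$. Thus $\mathrm{Re}(\tau^2+h)\ge a^2/2$, and all the terms are bounded.
* If $|\zeta|<\varepsilon\lambda_u$, then $h_k=\{1+O(\varepsilon)\}s_k^2\zeta^2/\lambda_k^2$. Thus $|h|\asymp\sum_k|h_k|\asymp\tau^2|\zeta/\lambda_0|^2$. This is either at most $C\varepsilon^2\tau^2$ or at least $c\tau^2/\varepsilon^2$, so one of $\tau^2$ and $h$ dominates the other. □

By the lemma, $\psi_k$ is bounded outside $U_\varepsilon$. Hence $\phi_k$ vanishes at infinity and has all its poles in $U_\varepsilon$. On $\mathcal E$ the estimated parameters satisfy (4) with $a/2$ in place of $a$, so we may choose $\varepsilon$ to work for them as well.

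Let $\Gamma$ be the positively oriented boundary of $U_{\varepsilon/2}$, formed with the true parameters. It is a deterministic finite union of arcs and segments, and

$$\oint_\Gamma\frac{|d\zeta|}{|\zeta|}\le C,\qquad |\zeta|\ge c,\qquad |x-\zeta|\ge c(|x|+|\zeta|)\quad(\zeta\in\Gamma,\ x\in\mathbb R).\tag{S9}$$

Put $\Phi_k(\zeta)=\hat\phi_k(\zeta-\vartheta)$ and $\Phi=\sum_k\Phi_k$, so that $\hat\phi_k(\hat L)=\Phi_k(L)$. On $\mathcal E$, Lemma S1 and (S4) put all poles of $\Phi_k$ in the interior of $U_{\varepsilon/2}$.

On $\Gamma$ they also give $\hat h_k(\zeta-\vartheta)=\{1+O(\eta)\}h_k(\zeta)$, by (S9). Lemma S2 then gives $\hat\tau^2+\hat h(\zeta-\vartheta)=\{1+O(\eta)\}\{\tau^2+h(\zeta)\}$. Define

$$\chi(\zeta)=\phi(\zeta)-\frac1\zeta=\frac{-\tau^2}{\zeta\{\tau^2+h(\zeta)\}},\qquad \hat\chi(\zeta)=\Phi(\zeta)-\frac1{\zeta-\vartheta},\qquad \omega=\min(1,\tau|\zeta|).$$

On $\Gamma$ we have $|h_u|\ge c\omega^2$ and $\omega\ge c\tau$. We conclude that on $\mathcal E$, uniformly over $\Gamma$,

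$$\Phi_k=\{1+O(\eta)\}\phi_k,\qquad \hat\chi=\{1+O(\eta)\}\chi,\qquad |\phi_k|\le\frac C{|\zeta|},\qquad \omega|\chi|\le\frac{C\tau}{|\zeta|}.\tag{S10}$$

### S.4 Linearization

For nonreal $\zeta$, put $v_\zeta=(L-\zeta I)^{-1}v$ and $\Theta_j(\zeta)=\lambda_jz_j^Tv_\zeta$. Define the approximations

$$\Theta_k^*=\frac{s_k\lambda_k}{\lambda_k-\zeta}\quad(k\le u),\qquad \Theta_j^*=\frac{\lambda_j}{\lambda_j-\zeta}z_j^T\Big\{\tau e-\sum_{k\le u}\frac{s_k\zeta}{\lambda_k-\zeta}z_k\Big\}\quad(j>u).$$

Let $\Theta_0$ and $\Theta_0^*$ collect the coordinates with $j>u$.

**Lemma S3** *For $\zeta\in\Gamma$, we have $|\Theta_k-\Theta_k^*|\le C\eta\omega$ on $\mathcal E$ for $k\le u$, and*

$$\|\Theta_0^*\|_{L^4}\le C\omega\sqrt{d/n},\qquad \|(\Theta_0-\Theta_0^*)1_{\mathcal E}\|_{L^4}\le C\eta\omega\sqrt{d/n}.$$

PROOF. By (S9), inequality (S6) applies on $\Gamma$ to every real symmetric matrix. With (S5) it gives $\|(L-\zeta I)^{-1}z_k\|\le C/|\lambda_k-\zeta|$ on $\mathcal E$. Since $\tau+|\zeta/(\lambda_k-\zeta)|\le C\omega$, it follows that $|\zeta|\|v_\zeta\|\le C\omega$. Using (S5) again,

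$$s_k=\tilde z_k^T(L-\zeta I)v_\zeta=(\lambda_k-\zeta)z_k^Tv_\zeta+O(\eta\omega).$$

Multiplication by $\lambda_k/(\lambda_k-\zeta)=O(1)$ proves the first claim.

Next put $L_0=L-\sum_{k\le u}\lambda_kz_kz_k^T$ and $G_0=(L_0-\zeta I)^{-1}$. For $j>u$ let $r_j=(\lambda_j-\zeta)G_0z_j-z_j$. We claim that

$$\|r_j1_{\mathcal E_0}\|_{L^4}\le C\eta.\tag{S11}$$

If $j\in H$, apply (S6) with $\tilde z$ the corresponding column of $Z_0(Z_0^TZ_0)^{-1}$. Both terms on its right side are $O(\eta)$ on $\mathcal E_0$. If $j\notin H$, let $\Pi$ project onto the span of $Z_0$, and take $\tilde z=(I-\Pi)z_j$. Then $L_0\tilde z=\Xi\tilde z$ and $\lambda_j\le\eta$, so $\|r_j\|\le C(\|\Pi z_j\|+\eta\|z_j\|)$ on $\mathcal E_0$. The projection $\Pi$ is independent of $z_j$ and has rank at most $Cm\eta^2$. This proves (S11).

The equation defining $v_\zeta$ can be rewritten as $v_\zeta=G_0\{\tau e+\sum_k(s_k-\Theta_k)z_k\}$. Since $G_0^T=G_0$, for $j>u$ we get

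$$\Theta_j=\frac{\lambda_j}{\lambda_j-\zeta}(z_j+r_j)^T\Big\{\tau e+\sum_{k\le u}(s_k-\Theta_k)z_k\Big\}.$$

Also $s_k-\Theta_k^*=-s_k\zeta/(\lambda_k-\zeta)=O(\omega)$. Letting $g$ range over $e,z_1,\dots,z_u$, we obtain

$$|\Theta_j^*|\le C\omega\min(1,\lambda_j)\sum_g|z_j^Tg|,$$

$$|\Theta_j-\Theta_j^*|1_{\mathcal E}\le C\omega\min(1,\lambda_j)\sum_g\big(|r_j^Tg|1_{\mathcal E_0}+\eta|z_j^Tg|\big).$$

Each $g$ is independent of $(z_j,r_j,1_{\mathcal E_0})$. Thus $\|z_j^Tg\|_{L^4}\le C/\sqrt m$ and, by (S11), $\|r_j^Tg1_{\mathcal E_0}\|_{L^4}\le C\eta/\sqrt m$. Square the two displayed bounds and sum over $j$. Minkowski's inequality in $L^2$ and (S1) finish the proof. □

### S.5 Completion of the proof

Write $\langle F,G\rangle=(2\pi i)^{-1}\oint_\Gamma F(\zeta)G(\zeta)\,d\zeta$. Suppose that $F$ is rational, vanishes at infinity and has all its poles in the interior of $U_{\varepsilon/2}$. The residue theorem then gives $F(x)=\langle F,(x-\zeta)^{-1}\rangle$ for real $x$. Consequently, on $\mathcal E$ and for $k,l\le u$,

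$$\theta(w_l)=\langle\Phi_l,\Theta\rangle,\qquad \langle\phi_l,\Theta_k^*\rangle=s_k1\{k=l\},\qquad \langle\phi,\Theta_0^*\rangle=\xi.$$

The last identity holds because $-\zeta/\{(x-\zeta)(y-\zeta)\}$ is the divided difference of $x\mapsto x/(x-\zeta)$.

Let $S$ be the first $u$ rows of $(\theta(w_1),\dots,\theta(w_u))$, and let $S_0$ be the remaining rows. By (S9), (S10), Lemma S3 and Minkowski's integral inequality,

$$S=\mathrm{diag}(s)+O(\eta)\ \text{ on }\mathcal E,\qquad \|S_01_{\mathcal E}\|_{L^4}\le C\sqrt{d/n}.\tag{S12}$$

Thus $\|S^{-1}\|\le C$ on $\mathcal E$. The matrix $A=S_0S^{-1}$ describes the required span and satisfies the first bound of the proposition.

For the second bound we need the sum of the columns more precisely. The functions $\Theta$, $\Theta^*$, $1/\zeta$ and $1/(\zeta-\vartheta)$ are analytic off the real axis. When integrating against $\Theta$ or $\Theta^*$, we may therefore replace $\Phi$ by $\hat\chi$ and $\phi$ by $\chi$. With $1_u$ the vector of ones, this gives

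$$S_01_u-\xi=\langle\hat\chi,\Theta_0-\Theta_0^*\rangle+\langle\hat\chi-\chi,\Theta_0^*\rangle.$$

By (S9), (S10) and Lemma S3,

$$\|(S_01_u-\xi)1_{\mathcal E}\|_{L^4}\le C\eta\tau\sqrt{d/n}.\tag{S13}$$

Similarly, on $\mathcal E$,

$$(S1_u)_k=\langle\Phi,\Theta_k^*\rangle+\langle\hat\chi,\Theta_k-\Theta_k^*\rangle=s_k\frac{\lambda_k}{\lambda_k-\vartheta}\hat\psi(\lambda_k-\vartheta)+O(\eta\tau).$$

Here $|\vartheta|/\lambda_k\le C\eta\tau$, and Lemma S1 gives

$$0\le1-\hat\psi(\lambda_k-\vartheta)\le\hat\tau^2/\hat h_k(\lambda_k-\vartheta)\le C\eta^2\tau^2.$$

Hence $S1_u=s+O(\eta\tau)$. Finally,

$$As-\xi=(S_01_u-\xi)+A(s-S1_u),$$

and the second bound follows from (S12) and (S13). □

## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* **117**, 30063–30070.

Basa, J., Cook, R. D., Forzani, L. and Marcos, M. (2024). Asymptotic distribution of one-component partial least squares regression estimators in high dimensions. *Canadian Journal of Statistics* **52**, 118–130.

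Castelli, L., Gannaz, I. and Marteau, C. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

Castelli, L., Gannaz, I. and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

Cook, R. D. and Forzani, L. (2018). Big data and partial least-squares prediction. *Canadian Journal of Statistics* **46**, 62–78. Results are quoted from the manuscript of July 13, 2016.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Annals of Statistics* **47**, 884–908.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B* **75**, 851–877.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numerische Mathematik* **31**, 377–403.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. I*, 317–366. Amsterdam: North-Holland.

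Dicker, L. H. and Foster, D. P. (2013). One-shot learning and big data with $n=2$. *Advances in Neural Information Processing Systems* **26**, 270–278.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Helland, I. S. (1990). Partial least squares regression and statistical models. *Scandinavian Journal of Statistics* **17**, 97–114.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28**, 1302–1338.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* **14**, 1139–1151.

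Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* **24**(123), 1–76.

Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
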